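# Protectable paths and the threshold for cooperation under Birth–death updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unequal contact weights can favor cooperation under Birth–death updating, although the individuals a cooperator helps are also its competitors. We find all connected contact patterns on which this can be arranged for every benefit–cost ratio $b/c>1$. Payoffs are averaged, and the same reciprocal weights govern encounters and replacement. The necessary and sufficient condition is a six-site path whose two middle sites can be deleted without isolating any other site. The condition is the same for mutants placed uniformly and for mutants arising at birth. It applies at weak selection and at each fixed positive selection intensity with exponential or positive linear fecundity. On every other pattern with $N$ sites, the weak-selection threshold is at least $1+2/(2N+1)$, whatever the weights and the distribution of the mutant's site. This gap is asymptotically sharp for mutants arising at birth. We also prove that every connected weighted five-site network has weak-selection threshold above $3/2$. This settles a conjecture of Chowdhury and supplies the four optimal thresholds that were unknown on five sites.

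## I. Introduction

A cooperator recovers its cost only if its partners tend to cooperate. Its trait spreads only where it touches a defector. A network that favors cooperation must therefore allow the two traits to compete at contacts that carry little of either competitor's payoff. We ask which contact patterns allow this separation to become complete, so that any benefit larger than the cost suffices.

We study Birth–death updating, in which a parent is selected from the whole population and its offspring replaces a neighbor. With averaged donation payoffs, weak selection under this rule opposes cooperation on regular graphs and on weighted isothermal graphs [1,2]. Chowdhury [3] showed that strongly unequal weights can reverse this conclusion. Two rarely overwritten sites, called pins, impose their traits on separate groups of followers, and the groups then compete. The main theorem of Ref. [3] states that the threshold ratio can approach one on every graph with at least six sites and a spanning path. The same conclusion is obtained there for graphs that split into two adjacent pins and two connected follower groups of at least two sites, each attached to its own pin.

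These conditions are sufficient, and Ref. [3] leaves the classification of larger graphs open. Its bounds separating a finite optimal threshold from one concern individual graphs with at most five sites. They rest on exact polynomial expansions, the largest with about thirteen million terms. Four dense five-site graphs remained unresolved, and the bound $3/2$ was conjectured for them. It was thus unknown whether six sites are needed to approach one. A later paper [4] determines the weight contrast and invasion times required on the six-site path and several other small graphs. Other routes to cooperation use accumulated payoffs and a different update rule, on growing graph families [5] or on stars [6]. The weak-selection response of any one weighted graph is computable [7,8]. The difficulty is to control all weightings of a graph at once.

We give a necessary and sufficient condition. Call a connected graph *protectable* if it contains a six-site path whose two middle sites can be deleted without leaving an isolated site. The threshold can approach one exactly on protectable graphs, under either uniform or birth-associated introduction. The same graphs are singled out at each fixed admissible selection intensity, for linear or exponential fecundity. A tree is protectable exactly when it has two adjacent sites that are neither leaves nor neighbors of leaves. Among connected graphs with at least six sites and no leaf, only three explicit families fail.

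Sufficiency extends the pin construction of Ref. [3] to any number of follower groups. The main work is the converse, which gives a gap above one for every weighting of every other graph. Its leading size $1/N$ cannot be improved under birth-associated introduction. A second argument proves the five-site conjecture, with strict inequality and for every introduction distribution. Neither argument uses computer algebra.

Section II specifies the model and its response to selection. Section III constructs weightings with low thresholds. Section IV gives the lower bounds and the classification, Proposition 5, and Sec. V discusses what remains open. Appendices A, B and C contain the weight limits, the graph arguments and the five-site inequalities.

## II. The model and its response

### A. Contacts, payoffs and copying

We use the model of Ref. [3]. The *support* $G$ is a finite connected loopless graph with $N\ge2$ sites. A *weighting* assigns $w_{ij}=w_{ji}>0$ to each edge and zero to all other pairs. Put
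$$
s_i=\sum_jw_{ij},\qquad P_{ij}=\frac{w_{ij}}{s_i},\qquad \vartheta_j=\sum_iP_{ij}.
$$
A configuration $n$ has $n_i=1$ at cooperators and $n_i=0$ at defectors. It is *mixed* if both traits are present. With cost $c>0$ and benefit $b\ge0$, the payoff and fecundity of site $i$ are
$$
f_i=-cn_i+b(Pn)_i,\qquad F_i=\phi(\delta f_i),
$$
where $\delta\ge0$ and $\phi(x)=1+x$ or $\phi(x)=e^x$. Write $r=b/c$ and $\kappa=\delta c$. The intensity $\kappa$ is *admissible* if $0<\kappa<1$ for the linear map, or $0<\kappa<\infty$ for the exponential map. The case $\delta=0$ is *neutral*.

At each attempt the copy $i\to j$, which gives $j$ the trait of $i$, occurs with probability $F_iP_{ij}/\sum_kF_k$. We count time in attempts. The unit-rate Poisson clock of Ref. [3] gives the same fixation probabilities and mean occupation times.

### B. Introduction rules

Let $h_C(n)$ be the probability that cooperation fixes from $n$, and let $e_i$ have its only cooperator at $i$. An *introduction distribution* $\mu$ is a probability distribution on sites. It may depend on the weights but not on selection. Define
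$$
\rho_C^\mu=\sum_i\mu_ih_C(e_i),\qquad
\rho_D^\mu=\sum_i\mu_i[1-h_C(\mathbf 1-e_i)].
$$
Cooperation is *favored* when $\rho_C^\mu>\rho_D^\mu$. The two named rules are uniform introduction, $\mu_i^U=1/N$, and birth-associated introduction, $\mu_i^{\rm b}=\vartheta_i/N$ [3,9].

### C. Interfaces and exposure

Put
$$
m_i=\frac1{s_i},\qquad Z=\sum_im_i,\qquad
\gamma_{ij}=m_jP_{ij}=m_iP_{ji}.
$$
The neutral fixation probability is $\Phi(n)=\sum_im_in_i/Z$ [10,11]. An *interface* is an edge joining opposite traits. The *exposure* of a site is the fraction of its encounters with the opposite trait,
$$
d_i=\sum_{k:\,n_k\ne n_i}P_{ik}.
$$
Two sums over interfaces determine the response,
$$
\mathcal K(n)=\sum_{\text{interfaces }ij}\gamma_{ij},\qquad
\mathcal X(n)=\sum_{\text{interfaces }ij}\gamma_{ij}(d_i+d_j).
\tag{1}
$$
For a function $g$ vanishing at both consensus states, write $\langle g\rangle=\sum_{t\ge0}\mathbb E\,g(n(t))$. This is finite because the chain absorbs. Summing the expected increments of $\Phi$ from $n$ until absorption gives
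$$
h_C(n)-\Phi(n)=
\Bigg\langle\frac{\sum_{i,j:\,n_i=1,\,n_j=0}\gamma_{ij}(F_i-F_j)}{Z\sum_kF_k}\Bigg\rangle .
\tag{2}
$$
For a cooperator $i$ and a defector $j$,
$$
f_i=(b-c)(1-d_i)-cd_i,\qquad f_j=bd_j .
\tag{3}
$$

Let $K^\mu=\langle\mathcal K\rangle$ and $X^\mu=\langle\mathcal X\rangle$ for the neutral chain started from one mutant drawn from $\mu$. Both are positive and unchanged when the traits are exchanged. Differentiating Eq. (2) gives
$$
\partial_\delta(\rho_C^\mu-\rho_D^\mu)\big|_{\delta=0}
=\frac{2}{NZ}\,(bJ^\mu-cK^\mu),\qquad J^\mu=K^\mu-X^\mu .
\tag{4}
$$
This is the criterion of Ref. [3, Sec. III C and Appendix A], a case of the general theory in Refs. [7,8].

The *weak-selection threshold* is $R^\mu=K^\mu/J^\mu$ when $J^\mu>0$, and $+\infty$ otherwise. It always exceeds one, and it is close to one exactly when $X^\mu/K^\mu$ is small. For either named rule, $R_*^\mu(G)$ is its infimum over the weightings of $G$.

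## III. Protection on a general support

### A. Protectable paths

Call an edge $pq$ *open* if $G-\{p,q\}$ has no isolated site. A site isolated by this deletion sends all its offspring to $p$ or $q$. Only the endpoints of an open edge can therefore both be rarely overwritten.

A *protectable path* is a path $y_1x_1p_1p_2x_2y_2$ on six distinct sites whose middle edge $p_1p_2$ is open. It need not be induced. The support is protectable if it contains such a path, a condition that can be tested in polynomial time.

**Proposition 1 (Protection by a forest).** *Let $G$ be protectable, and use either named introduction rule. Then $R_*^\mu(G)=1$. For every admissible $\kappa$ and every $r>1$, some weighting also has $\rho_C^\mu>\rho_D^\mu$.*

*Proof.* Appendix A 2 covers $G-\{p_1,p_2\}$ by strongly weighted trees, each following one of the two pins. ∎

The first six sites of a spanning path form a protectable path. The tree with three legs of lengths $3,2,2$ is also protectable, although it satisfies neither sufficient condition of Ref. [3]. The tree with legs of lengths $3,2,1$ contains a six-site path but is not protectable.

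### B. Leaves that retain the resident trait

A support that is not protectable can still have a low threshold when it is large. Let $G_N$ be a four-cycle with $N-4$ leaves attached to one of its sites. It has no six-site path.

**Proposition 2 (A threshold close to one without protectability).** *For every $N\ge5$,*
$$
R_*^{\rm b}(G_N)\le1+\frac1{N-4}.
\tag{5}
$$

*Proof.* Appendix A 3 gives the weights and evaluates their limit. ∎

In this construction all leaves but one change more slowly than the pins. They act as temporary zealots [12], repeatedly restoring the resident trait at the site to which they are attached. Birth-associated introduction can be directed to the pin for which this is useful.

## IV. Which supports reach threshold one

### A. Lone sites and the gap above one

An *ally* of a site is a neighbor with the same trait. A site without allies is *lone*, and its exposure is one. The next lemma describes every interface on a support that is not protectable, apart from the five-site case.

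**Lemma 1.** *Suppose $G$ is not protectable and $N\ne5$. In any configuration, take an interface with no lone endpoint. Its endpoints can be named $p,q$ so that some site $x\notin\{p,q\}$ has $n_x=n_p$ and satisfies one of the following.*

1. *All neighbors of $x$ lie in $\{p,q\}$.*
2. *The site $q$ has exactly one ally $y$, and all neighbors of $x$ lie in $\{p,q,y\}$.*

The proof is in Appendix B 1. The site $x$ must send its offspring somewhere, and each of its possible destinations forces exposure within one attempt.

**Proposition 3 (Unavoidable exposure).** *Suppose $G$ is not protectable, and that in every configuration the fecundities are positive with all ratios at most $\Lambda$. For every weighting and every initial configuration,*
$$
\langle\mathcal K\rangle\le C\langle\mathcal X\rangle,\qquad
C=\begin{cases}\Lambda N+\tfrac32,&N\ne5,\\ 7200\Lambda^2,&N=5.\end{cases}
\tag{6}
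$$

*Proof.* Appendix C 2 treats $N=5$. For $N\ne5$, put
$$
V(n)=\sum_{j\text{ lone}}\sum_i\gamma_{ij}.
$$
This is the part of $\mathcal X$ formed by the terms $\gamma_{ij}d_j$ with $j$ lone. Let $V^+(n)$ be its expected value after one attempt. The copy $k\to l$ has probability at least $P_{kl}/(\Lambda N)$, so
$$
\Lambda N\,V^+(n)\ge\sum_{(k,l,j,i)}P_{kl}\gamma_{ij},
\tag{7}
$$
where the sum runs over quadruples for which $j$ is lone after that copy.

Interfaces with a lone endpoint contribute at most $V$ to $\mathcal K$. For each remaining interface, fix the sites supplied by Lemma 1. Since row $x$ of $P$ sums to one and $\gamma_{pq}P_{xp}=P_{qp}\gamma_{px}$,
$$
\gamma_{pq}=P_{qp}\gamma_{px}+P_{xy}\gamma_{pq}+m_qP_{pq}P_{xq}.
\tag{8}
$$
The middle term is absent in the first case of the lemma.

The copy $q\to p$ leaves $x$ lone, so the first term occurs in Eq. (7) with quadruple $(q,p,x,p)$. The copy $x\to y$ leaves $q$ lone, so the second occurs with quadruple $(x,y,q,p)$. The first kind of quadruple has $l=i$, the second has $l\ne i$, and each determines its interface. No term of Eq. (7) is used twice.

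Both $p$ and $x$ disagree with $q$. Hence the last term of Eq. (8) satisfies
$$
m_qP_{pq}P_{xq}\le\frac N2m_qP_{pq}^2+\frac1{2N}m_qP_{xq}^2
\le\frac N2\gamma_{pq}d_p+\frac1{2N}\gamma_{xq}d_x .
$$
The terms $\gamma_{pq}d_p$ sum to at most $\mathcal X-V$, because $p$ is not lone. Each ordered pair $(x,q)$ is used by fewer than $N$ interfaces. Altogether,
$$
\mathcal K\le V+\Lambda NV^++\frac N2(\mathcal X-V)+\frac12\mathcal X .
$$
Sum this inequality over time. A shift by one attempt gives $\langle V^+\rangle\le\langle V\rangle$. Since $0\le V\le\mathcal X$ and $N/2\le\Lambda N+1$, Eq. (6) follows. ∎

### B. The sharp bound on five sites

Five sites are exceptional because of the five-cycle, on which two adjacent sites have distinct followers with a common third neighbor. At neutrality we can replace the large constant in Eq. (6) by the optimal one.

**Proposition 4 (The five-site bound).** *On every connected weighted five-site graph, the neutral chain satisfies $\langle\mathcal K\rangle<3\langle\mathcal X\rangle$ from every mixed configuration. Consequently, for every introduction distribution,*
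$$
2K^\mu-3J^\mu>0,\qquad R^\mu>\tfrac32 .
\tag{9}
$$

*Proof.* Appendix C 1 proves the first inequality by a minimum principle. Equation (9) follows from $2K^\mu-3J^\mu=3X^\mu-K^\mu$. ∎

Conjecture 1 of Ref. [3] is the inequality $2K^\mu-3J^\mu\ge0$ for the two named rules. Proposition 6 of that paper gives $1\le R_*^\mu\le3/2$, under both rules, on the four supports it left unresolved. They are the five-site wheel, $K_5$ less a two-edge path, $K_5$ less an edge, and $K_5$. By Eq. (9), all four infima equal $3/2$ and none is attained.

### C. The classification

**Proposition 5 (All supports with threshold one).** *Consider the model of Sec. II on a connected support $G$ with $N$ sites. Fix either named introduction rule, either fecundity map and an admissible intensity $\kappa$. The following are equivalent.*

* *(a) $G$ is protectable.*
* *(b) $R_*^\mu(G)=1$.*
* *(c) For every $r>1$, some weighting has $\rho_C^\mu>\rho_D^\mu$ at intensity $\kappa$.*

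*If $G$ is not protectable, then every weighting and every introduction distribution satisfy*
$$
R^\mu\ge1+\frac2{2N+1}.
\tag{10}
$$
*They also satisfy $\rho_C^\mu<\rho_D^\mu$ at intensity $\kappa$ for $1\le r\le1+\varepsilon_0/N$, where $\varepsilon_0>0$ depends only on $\phi$ and $\kappa$.*

*Proof.* Proposition 1 shows that (a) implies (b) and (c). It remains to prove the last two assertions.

Proposition 3 with $\Lambda=1$, or Proposition 4 when $N=5$, gives $K^\mu\le(N+\frac32)X^\mu$. This is Eq. (10).

Now let $1\le r\le2$. All arguments of $\phi$ lie in $[-\kappa,2\kappa]$. Let $\phi_\pm$ and $\phi'_\pm$ be the largest and smallest values of $\phi$ and $\phi'$ on this interval. All four are positive. For a cooperator $i$ and a defector $j$, compare both fecundities with $\phi(-\kappa d_i)$. Equation (3) gives
$$
F_i-F_j\le\kappa\big[(r-1)\phi'_+-(d_i+d_j)\phi'_-\big].
$$
The total fecundity lies between $N\phi_-$ and $N\phi_+$. Equation (2) and Proposition 3, with $\Lambda=\phi_+/\phi_-$, therefore yield
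$$
h_C(n)-\Phi(n)\le\frac{\kappa}{NZ}
\left[(r-1)C\frac{\phi'_+}{\phi_-}-\frac{\phi'_-}{\phi_+}\right]\langle\mathcal X\rangle .
$$
Since $C\le1440\Lambda^2N$, the bracket is negative for $r-1\le\varepsilon_0/N$ with a suitable $\varepsilon_0(\phi,\kappa)\in(0,1]$. Then $h_C<\Phi$ on every mixed configuration. Applying this to $e_i$ and $\mathbf1-e_i$ gives $\rho_C^\mu<\sum_i\mu_im_i/Z<\rho_D^\mu$. ∎

In particular, six sites are necessary for threshold one among all reciprocal supports. For $N\ge5$, Eqs. (5) and (10) place the least value of $R_*^{\rm b}-1$ over non-protectable supports between $1/(N+\frac12)$ and $1/(N-4)$.

The condition becomes explicit for trees and for graphs without leaves. A *friendship graph* is a union of triangles that share one site and are otherwise disjoint. The graph $K_{1,1,N-2}$ is the complete bipartite graph $K_{2,N-2}$ with its two hubs joined.

**Proposition 6 (Trees and leafless supports).** *Under either named introduction rule the following hold.*

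1. *A tree has $R_*^\mu=1$ exactly when it has two adjacent sites, neither of which is a leaf or a neighbor of a leaf.*
2. *A connected support with $N\ge6$ and minimum degree at least two has $R_*^\mu=1$ exactly when it is not $K_{2,N-2}$, $K_{1,1,N-2}$ or a friendship graph.*

*Proof.* Appendix B 2 shows that these are the protectable supports in the two classes. ∎

## V. Discussion

Protected pairs of pins were introduced in Ref. [3] as one way to approach $b=c$. Proposition 5 shows that they are available on every support where any weighting can approach that limit. On all other supports, copying creates lone individuals often enough to keep the exposure at interfaces away from zero. This argument compares consecutive attempts and never separates time scales, so it covers arbitrarily nested contact ratios.

The bounds also apply to other games. For a symmetric two-strategy game with payoffs $a_{XY}$, Ref. [3, Sec. VI B] shows that the first-order fixation advantage of $C$ has the sign of $\sigma_{\rm str}(a_{CC}-a_{DD})+a_{CD}-a_{DC}$. Here $\sigma_{\rm str}=(K^\mu+J^\mu)/(K^\mu-J^\mu)$ is the structure coefficient [13]. Under either named rule it is unbounded on protectable supports. It is at most $2N+2$ on all others, and less than five when $N=5$.

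We have not determined the individual infima of non-protectable supports with $N\ge6$, or which of them are finite. The sharpness example uses birth-associated introduction, and the gap under uniform introduction might stay bounded away from zero as $N$ grows. Our finite-selection bound is also not uniform in $\kappa$.

## Appendix A: Limits with two pins

### 1. Removing copies from followers into pins

Let the weights depend on $v\downarrow0$, with $P\to\bar P$. Suppose two adjacent pins $p_1,p_2$ have strengths and mutual weight tending to positive finite limits, while all other strengths diverge. Suppose also that every site can be reached from a pin along positive entries of $\bar P$. Call $p_1p_2$ the *bridge*.

Under $\bar P$, only a bridge copy can overwrite a pin. From any configuration, a bridge copy followed by suitable outward copies produces consensus. The limiting transition matrix on mixed configurations thus has spectral radius below one. Fixation probabilities and mean occupation times are therefore continuous at $v=0$, as are the two named introduction distributions. Both distributions give each pin positive limiting mass.

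Every $\gamma_{ij}$ other than that of the bridge tends to zero, because $\gamma_{ij}\le\min(m_i,m_j)$. Writing $I$ for the indicator that the pins disagree, we obtain
$$
\frac{X^\mu}{K^\mu}\longrightarrow
\frac{\langle I\,(d_{p_1}+d_{p_2})\rangle}{\langle I\rangle},
\tag{A1}
$$
where the right side refers to the neutral limiting chain. In the limit, with or without selection, a mutant outside the pins never changes a pin and never fixes. A mutant at a pin keeps the pins opposed until the first bridge copy, which decides the invasion.

Both constructions below take $v\to0$ at fixed $u\in(0,\frac12)$, and then let $u\to0$. Implied constants may depend on $G,\phi,\kappa,r$, but not on $u$.

### 2. Proof of Proposition 1

Let $y_1x_1p_1p_2x_2y_2$ be a protectable path and $H=G-\{p_1,p_2\}$. Starting from the edges $x_1y_1$ and $x_2y_2$, attach one site at a time to obtain two disjoint trees covering the components of $H$ that contain these edges. Root them at $x_1,x_2$ and assign them to $p_1,p_2$, respectively. Every other component of $H$ contains a neighbor of a pin. Take a spanning tree rooted at that neighbor and assign it to that pin. Every tree has at least two sites, because $p_1p_2$ is open.

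Give the bridge weight $u$. At each pin, divide weight $1-u$ equally among the edges to its assigned roots. Give tree edges weight $1/v$ and all remaining edges weight $v$. The assumptions of Appendix A 1 hold. In the limit, each non-pin copies uniformly to its tree neighbors.

Start the limiting chain with opposed pins. Call it *aligned* when every tree carries the trait of its pin. Let $t_0$ be the time of alignment or of the first bridge copy, whichever is earlier. A fixed sequence of $N-2$ outward copies produces alignment, and its probability is bounded below independently of $u$. Thus $\mathbb Et_0=O(1)$. Each attempt is a bridge copy with probability at most $u$, so alignment comes first with probability $1-O(u)$. An aligned configuration has $d_{p_1}=d_{p_2}=u$ and persists until the bridge copy.

At neutrality the pins stay opposed for $N/(2u)$ attempts on average. The right side of Eq. (A1) is at most $2u+4u\,\mathbb Et_0/N=O(u)$. Hence $R_*^\mu=1$.

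At intensity $\kappa$, the aligned cooperative and defective pins have fecundities $\phi(\kappa[r(1-u)-1])$ and $\phi(\kappa ru)$. Cooperation therefore wins with probability $h+O(u)$, where
$$
h=\frac{\phi(\kappa(r-1))}{1+\phi(\kappa(r-1))}>\frac12\qquad(r>1).
$$
The limiting introduction mass on the two pins is $\mu_{\rm pin}=2/N$ under the uniform rule and $\mu_{\rm pin}=2u/N$ under the birth-associated rule. In both cases
$$
\lim_{v\to0}(\rho_C^\mu-\rho_D^\mu)=\mu_{\rm pin}\,[2h-1+O(u)].
$$
Choosing $u$ small and then $v$ small gives a positive weighting that favors cooperation. ∎

### 3. Proof of Proposition 2

Write the four-cycle as $p_1p_2xo$, with the leaves attached to $o$. Distinguish one leaf $y$, and let $\ell$ range over the other $N-5$. Set
$$
\begin{gathered}
w_{p_1p_2}=1,\qquad w_{p_1o}=u^{-1}-1,\qquad w_{p_2x}=u^{-2}-1,\\
w_{xo}=v^{-1},\qquad w_{oy}=v^{-2},\qquad w_{o\ell}=u^2v^{-2}.
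\end{gathered}
$$
Appendix A 1 applies. In the limit, $\bar P_{p_1p_2}=u$ and $\bar P_{p_2p_1}=u^2$. The site $x$ and all leaves copy only to $o$. The site $o$ copies only to leaves, with $\bar P_{oy}=1-O(u^2)$ and $\bar P_{o\ell}\le u^2$.

The birth-associated masses of $p_2$ and $p_1$ are $u/N$ and $u^2/N$. The mean duration of opposition is the same for both founders. Up to $O(u)$, we may thus evaluate Eq. (A1) with the mutant at $p_2$.

Run the neutral chain in continuous time with copy rates $\bar P_{ij}$, which rescales all occupation times equally. The first bridge copy occurs at an exponential time of rate $k=u+u^2$, independently of all other copies. Let $\tilde n(t)$ be the process with bridge copies suppressed, with value one for the mutant, and put
$$
\xi_j=\int_0^\infty ke^{-kt}\,\mathbb E\tilde n_j(t)\,dt .
$$
This is the fraction of the mean opposition time during which $j$ is a mutant. We have $\xi_{p_1}=0$ and $\xi_{p_2}=1$. At every other site, integration by parts gives
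$$
k\xi_j=\sum_i\bar P_{ij}(\xi_i-\xi_j).
$$
Hence $\xi_x=1-O(u)$, $\xi_y=\xi_o+O(u)$ and $\xi_\ell\le u$. The equation at $o$ becomes $1-(N-3)\xi_o=O(u)$.

The mean exposures of $p_1$ and $p_2$ are $\xi_o+O(u)$ and $1-\xi_x+O(u)$. The right side of Eq. (A1) is therefore $1/(N-3)+O(u)$, and the threshold approaches $(N-3)/(N-4)$. ∎

## Appendix B: Supports without a protectable path

### 1. Neighbors of an open edge

**Lemma 2.** *Suppose $G$ is not protectable and $N\ne5$. Let $pq$ be open and $H=G-\{p,q\}$. If $x,y$ are distinct sites of $H$ adjacent to $p,q$, respectively, then one of them is the only neighbor of the other in $H$.*

*Proof.* Suppose not. Since $H$ has no isolated site, $x$ has a neighbor $x'\ne y$ in $H$, and $y$ has a neighbor $y'\ne x$ in $H$. If $x'\ne y'$, the path $x'xpqyy'$ is protectable. Every such choice must therefore give the same site $z=x'=y'$. The five-cycle $pxzyq$ then contains all neighbors of $x$ and $y$.

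Since $N\ne5$, some site $k$ off this cycle is adjacent to $p$, $q$ or $z$. If it is adjacent to $p$, take a neighbor $k'$ of $k$ in $H$. This is neither $x$ nor $y$, so $k'kpqyz$ is protectable unless $k'=z$. The same reasoning applies to $q$. In all cases $k$ is adjacent to $z$.

Consider the path $kzxpqy$. Deleting $x$ and $p$ isolates none of $z,y,q$. A site off the cycle is not adjacent to $x$, so it could be isolated only if $p$ were its sole neighbor. That is excluded because $pq$ is open. This path is protectable, a contradiction. ∎

*Proof of Lemma 1.* If the interface is not open, let $x$ be a site isolated by deleting its endpoints, and let $p$ be the endpoint with the trait of $x$. This gives the first case.

If it is open, choose allies $x$ of $p$ and $y$ of $q$. They are distinct sites of $H$. By Lemma 2, after exchanging the two sides if necessary, $y$ is the only neighbor of $x$ in $H$. The same lemma makes every ally of $q$ adjacent to $x$. Thus $y$ is the only ally of $q$, which gives the second case. ∎

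### 2. Proof of Proposition 6

The middle sites of a protectable path are neither leaves nor neighbors of leaves. Conversely, an edge of a tree between two such sites is open and extends by two sites in each direction. This proves the first assertion.

None of the three families in the second assertion contains a six-site path. Now let $G$ be non-protectable, with $N\ge6$ and minimum degree at least two. For an open edge $pq$, let $N_p,N_q$ be the sets of neighbors of $p,q$ in $H=G-\{p,q\}$. Both are nonempty.

*Case 1: some open edge has distinct $x\in N_p$ and $y\in N_q$.* By Lemma 2 we may assume that $x$ is the only neighbor of $y$ in $H$. That lemma also gives $N_p\subseteq\{x,y\}$, and it joins every site of $N_q\setminus\{x\}$ to $x$. Each component of $H$ meets $N_p\cup N_q$, so $H$ is connected. As $|H|\ge4$, the site $x$ has at least two neighbors in $H$. By Lemma 2 it is the only neighbor in $H$ of every site of $N_q\setminus\{x\}$.

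Suppose $H$ has sites outside $N_q\cup\{x\}$. One of them, $k$, is adjacent to $x$, and it has a second neighbor $k'$ among them. Consider the path $k'kxpqy$. A site isolated by deleting $x,p$ must be adjacent to both, so it is $q$ or $y$. These two are adjacent to each other. The path is thus protectable, a contradiction.

Hence the sites of $H$ are $N_q\cup\{x\}$. If $y\in N_p$, Lemma 2 would join $y$ to another site of $N_q\setminus\{x\}$, which is impossible. Every site other than $x,q$ therefore has neighbor set $\{x,q\}$, and $G$ is $K_{2,N-2}$ or $K_{1,1,N-2}$.

*Case 2: for every open edge, $N_p=N_q$ is a single site.* Each open edge then lies in a triangle and has two endpoints of degree two. The endpoints of a non-open edge $pq$ have a common neighbor $x$ of degree two. Since $N>3$, one endpoint, say $q$, has degree at least three. Then $xp$ is open, so $p$ has degree two. Every edge thus lies in a triangle with two sites of degree two. By connectedness these triangles share their third site, and $G$ is a friendship graph. ∎

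## Appendix C: Five-site inequalities

### 1. Proof of Proposition 4

Identify a configuration with its set of cooperators. Put $g=3\mathcal X-\mathcal K$, and let $\mathcal A$ be the neutral generator in which the copy $i\to j$ has rate $P_{ij}$. Let $U(S)$ be $\langle g\rangle/N$ for the neutral chain started at $S$. Then $g+\mathcal AU=0$ on mixed sets, $U$ vanishes at consensus, and $U$ is invariant under complementation. We must show that $U>0$ on mixed sets.

Suppose instead that its minimum over mixed sets is $U(S)\le0$. The function $W=U-U(S)$ is nonnegative everywhere, including at consensus. It satisfies $W(S)=0$ and $g+\mathcal AW=0$ on mixed sets. In particular $g(S)\le0$. We will bound $W$ from below on the configurations reached from $S$ and contradict the equation at $S$.

**Step 1: the minimizing configuration.** A singleton has
$$
g(\{i\})=m_i\Big(2\vartheta_i+3\sum_kP_{ki}^2\Big)>0 .
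\tag{C1}
$$
After complementation we may therefore take $S=\{1,2\}$. Write $T=\{3,4,5\}$ and label so that $\alpha=P_{12}\ge\beta=P_{21}$. For $x\in T$ put
$$
A_x=P_{x1},\qquad B_x=P_{x2},\qquad \tau_x=A_x+B_x .
$$
Let $A=\sum A_x$, $B=\sum B_x$, $Q=\sum A_x^2$ and $\epsilon=1-\alpha$. Connectedness gives $A+B>0$, and Cauchy–Schwarz gives $3Q\ge A^2$. By Eq. (1),
$$
g(S)=\sum_{x\in T}\big[\gamma_{1x}(2-3\alpha+3\tau_x)+\gamma_{2x}(2-3\beta+3\tau_x)\big].
\tag{C2}
$$
Since $g(S)\le0$, we have $\alpha>2/3$. Rescale the weights so that $w_{12}=1$. Then $m_1=\alpha$, $m_2=\beta>0$, $\gamma_{1x}=\alpha A_x$ and $\gamma_{2x}=\beta B_x$.

Also put $p_x=P_{1x}\le\epsilon$, $q_x=P_{2x}$ and $\sigma_x=p_x+q_x$. Using complementation, the equation at $S$ reads
$$
0=g(S)+B\,W(\{1\})+A\,W(\{2\})+\Sigma,\qquad
\Sigma=\sum_{z\in T}\sigma_zW(T\setminus\{z\})\ge0 .
\tag{C3}
$$

**Step 2: transitions to a singleton.** The total exit rate from $\{i\}$ is $1+\vartheta_i$, so $W(\{i\})\ge g(\{i\})/(1+\vartheta_i)$. Thus
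$$
W(\{1\})\ge\alpha\,\frac{2(A+\beta)+3\beta^2+3Q}{1+A+\beta}>2\alpha\beta .
\tag{C4}
$$
The strict inequality follows from $2A(1-\beta)+\beta^2+3Q>0$. In the same way $W(\{2\})>2\alpha\beta$. Substituting into Eq. (C3) gives
$$
0>\alpha A(3\epsilon-1+2\beta+A)+\beta B(2-3\beta+2\alpha).
$$
The last term is nonnegative. Therefore
$$
A>0,\qquad A+2\beta+3\epsilon<1 .
\tag{C5}
$$

Since $A<1$, the function $(2t+A^2)/(1+t)$ increases for $t\ge0$. Equation (C4) now also gives
$$
W(\{1\})\ge\alpha\,\frac{2A+A^2}{1+A}\ge\alpha(2A-A^2).
\tag{C6}
$$
Let $\tau=\max_x\tau_x$ be attained at $z$. With $A'=A-A_z$ we have $Q\ge A_z^2+A'^2/2$, and hence
$$
3Q-2AA_z\ge(A_z-A')^2+A'^2/2\ge0 .
$$
It follows that
$$
\begin{aligned}
3\sum_xA_x\tau_x&+B(2A-A^2)-2A\tau\\
&\ge3Q-2AA_z+B_z(3A_z-A^2)\\
&=(1-B_z)(3Q-2AA_z)+B_z\big[3Q-A^2+A_z(3-2A)\big]\ge0 .
\end{aligned}
$$
Insert this inequality, Eq. (C6) and $W(\{2\})\ge2\alpha\beta$ into Eqs. (C2) and (C3). With $\eta=1-2\tau-3\epsilon$ we obtain
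$$
0\ge\alpha A(2\beta-\eta)+\beta B(2-3\beta)+\Sigma .
\tag{C7}
$$
The last two terms are nonnegative by Eq. (C5). Hence $0<\eta\le1-3\epsilon$.

**Step 3: transitions that enlarge $S$.** We claim that, for distinct $x,y\in T$,
$$
W(\{x,y\})\ge\eta(\gamma_{1x}+\gamma_{1y}).
\tag{C8}
$$
Put $\lambda=1-\tau$, so that $2\lambda=1+\eta+3\epsilon$, and define
$$
\psi_x=\min\{\lambda,\ 2\sigma_x-5p_xq_x\}.
$$
This is nonnegative because $p_x<1/3$. Dropping the subscript $x$, we have three inequalities,
$$
\psi+\eta p\le3\lambda-1\le2,
\tag{C9}
$$
$$
\psi+\sigma(\psi+\eta p)\le2\sigma+3(p^2+q^2),
\tag{C10}
$$
$$
\sigma+\eta p(1+\sigma)-3(p^2+q^2)\le\lambda\psi .
\tag{C11}
$$
Equation (C9) follows from $\psi+\eta p\le\lambda+\epsilon$ and $2\lambda-1\ge\epsilon$. The left side of Eq. (C10) is at most
$$
2\sigma-5pq+\sigma(2\sigma+p)=2\sigma+3p^2+2q^2 .
$$
For Eq. (C11), the bound $\eta p(1+\sigma)\le(\eta+\epsilon)\sigma$ shows that its left side is at most $2\lambda\sigma-3(p^2+q^2)$. This is at most $\lambda(2\sigma-5pq)$, and it is also at most $2\lambda\sigma-\sigma^2\le\lambda^2$.

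Define $Y=\sum_{x\in T}Y_x$ by
$$
Y_x(\{x\})=m_x[\psi_x+\eta(1-\tau_x)p_x],\qquad
Y_x(\{x,y\})=m_x\eta p_x\quad(y\in T\setminus\{x\}),
$$
with $Y_x=0$ on all other sets. Each $Y_x$ is nonnegative, so $\mathcal AY_x\ge0$ wherever $Y_x=0$. We verify $g+\mathcal AY\ge0$ on the six nonempty proper subsets of $T$.

At $\{x\}$, the total exit rate is $1+\vartheta_x$, and the rate of growth within $T$ is $1-\tau_x$. Thus $\mathcal AY_x=-m_x\psi_x-\vartheta_xY_x(\{x\})$. With Eq. (C1), and again dropping subscripts,
$$
\frac{g+\mathcal AY}{m_x}\ge\vartheta_x(2-\psi-\eta p)+3(p^2+q^2)-\psi\ge0 .
$$
The last step uses $\vartheta_x\ge\sigma$ and Eqs. (C9) and (C10).

At $\{x,y\}$, let $z$ be the third site of $T$. The exposures satisfy $d_1\ge p_x$, $d_2\ge q_x$, $d_x\ge\tau_x$ and $d_z=P_{zx}+P_{zy}\ge\lambda$. The part $g_x$ of $g$ contributed by interfaces at $x$ therefore obeys
$$
g_x/m_x\ge3d_xp+3(p^2+q^2)-\sigma+P_{zx}(3\lambda-1).
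$$
Three kinds of transition change $Y_x/m_x$.

* The site $y$ is converted at rate $\sigma_y+P_{zy}$, which lies between $\lambda-P_{zx}$ and $2+\epsilon$. The change is $\psi-\eta\tau_xp$.
* The site $x$ is converted at rate $\sigma+P_{zx}$. The change is $-\eta p$.
* The set grows at rate $d_x+d_y\le d_x+1$. The change is $-\eta p$.

Adding these contributions gives
$$
\begin{aligned}
\frac{g_x+\mathcal AY_x}{m_x}\ge{}&d_xp\,[3-(3+\epsilon)\eta]+P_{zx}[3\lambda-1-\psi-\eta p]\\
&+\big[\lambda\psi+3(p^2+q^2)-\sigma-\eta p(1+\sigma)\big].
\end{aligned}
$$
The three brackets are nonnegative by $\eta\le1-3\epsilon$, Eq. (C9) and Eq. (C11), respectively. The same holds with $x$ and $y$ exchanged, and $g=g_x+g_y$.

Thus $\mathcal A(W-Y)\le0$ on the six sets, while $W-Y=W\ge0$ elsewhere. The chain leaves this collection almost surely, so optional stopping gives $W\ge Y$. Since $m_xp_x=\gamma_{1x}$, this proves Eq. (C8).

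**Step 4: the contradiction.** We have $\sum_zq_z=1-\beta$ and $\gamma_{1x}q_x=p_x\gamma_{2x}\le\epsilon\gamma_{2x}$. Equation (C8) and $\sigma_z\ge q_z$ give
$$
\Sigma\ge\eta\sum_{x\in T}\gamma_{1x}(1-\beta-q_x)\ge\eta(1-\beta)\alpha A-\eta\epsilon\beta B .
$$
Equation (C7) then implies
$$
0\ge\alpha\beta A(2-\eta)+\beta B(2-3\beta-\eta\epsilon).
$$
By Eq. (C5) and $\eta\le1$, the first term is positive and the second is nonnegative. This contradiction proves that $U>0$ on all mixed sets. ∎

### 2. The five-site case of Proposition 3

Fix a configuration and an interface $pq$. Let $\mathcal X_t$ be the expected value of $\mathcal X$ after $t$ attempts, with selection allowed. We show that
$$
\gamma_{pq}\le400\Lambda^2(\mathcal X_0+\mathcal X_1+\mathcal X_2).
\tag{C12}
$$
This is immediate if an endpoint is lone. Otherwise label the endpoints so that the trait of $q$ occupies exactly two sites, $q$ and $x$.

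For each site $i$ choose $i^*$ with $P_{ii^*}\ge1/4$. The copy $i\to i^*$ always has probability at least $1/(20\Lambda)$. Whenever $i$ and $i^*$ disagree, $\mathcal X\ge m_{i^*}/16$. Recall also that $\gamma_{pq}\le\min(m_p,m_q)$.

If $x^*=p$, then $\mathcal X_0\ge\gamma_{pq}/16$. If $x^*=q$, the copy $p\to q$ makes $x$ and $q$ disagree, so $\mathcal X_1\ge P_{pq}m_q/(80\Lambda)=\gamma_{pq}/(80\Lambda)$. Otherwise put $z=x^*$ and let $y$ be the fifth site. There are four cases.

* If $z^*=q$, then $\mathcal X_0\ge\gamma_{pq}/16$.
* If $z^*=x$, the copy $z\to x$ leaves $q$ lone, and $\mathcal X_1\ge\gamma_{pq}/(20\Lambda)$.
* If $z^*=p$, the copy $x\to z$ makes $z$ and $p$ disagree, and $\mathcal X_1\ge\gamma_{pq}/(320\Lambda)$.
* If $z^*=y$, the copies $x\to z$ and $z\to y$ leave $p$ lone, and $\mathcal X_2\ge\gamma_{pq}/(20\Lambda)^2$.

This proves Eq. (C12). A five-site configuration has at most six interfaces. Summing over them and over time gives $\langle\mathcal K\rangle\le7200\Lambda^2\langle\mathcal X\rangle$. ∎
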